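# Algorithmic thresholds for mean-field spin glasses with arbitrary potentials or hidden Mattis interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the energy that first-order algorithms can reach in a Gaussian mixed $p$-spin model of finite degree, perturbed by an arbitrary upper semicontinuous potential on the sphere of $\mathbb R^N$. In particular, the spins may be confined to any closed subset of the sphere. Algorithms are charged only for their queries to the disorder. The threshold is the value of a Brownian control problem. A bounded number of gradient evaluations approaches it, and neither $o(N)$ queries nor an $o(\sqrt N)$-Lipschitz algorithm can exceed it, uniformly in the potential. We then treat Mattis interactions whose pattern has bounded i.i.d. entries and is hidden in the data. Allowing arbitrarily weak side information, we give a one-site description of all pairs of energy and magnetization reachable with $o(N)$ queries. In particular, the estimation error of approximate message passing is optimal in this class.

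## 1. Introduction

### 1.1. Preamble

Chen and Issa [5] add a continuous function of an empirical magnetization to a convex spin glass, and compute the free energy and the large deviations of that magnetization. Free energies of non-convex models have since been found in [3]. A main application is mismatched rank-one estimation [7], where such results describe estimators defined by a random non-convex landscape. They do not say which parts of the landscape an algorithm can find. We answer this question for first-order algorithms in two settings: when the added potential is known but has no structure, and when it is a Mattis interaction with an unknown pattern.

The simplest case is
$$H(\sigma)=\sigma\cdot g\sigma,\qquad \sigma\in A_N,$$
where $g$ is an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries and $A_N$ is any nonempty closed subset of the unit sphere. Let $B$ be a Brownian motion in $\mathbb R^N$ with $\mathbb E|B_t|^2=t$, and set
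$$V_N=\sqrt2\,\sup_\sigma\mathbb E[\sigma\cdot B_1].$$
The supremum is over random points $\sigma\in A_N$ such that, for every $r\in[0,1]$, a ball of radius $\sqrt{1-r}$ containing $\sigma$ is known at time $r$.

**Theorem 1.1.** *Fix $\varepsilon>0$. With probability tending to one, some algorithm using a bounded number of products of $g$ and $g^\top$ with vectors finds $\sigma\in A_N$ with $H(\sigma)\ge V_N-\varepsilon$. For any algorithm using $o(N)$ such products, the probability of finding $\sigma\in A_N$ with $H(\sigma)\ge V_N+\varepsilon$ tends to zero. Computation between products is unrestricted.*

On the sphere and the cube, algorithms with orthogonal increments were introduced by Subag [15], Montanari [10], and El Alaoui, Montanari and Sellke [6]. The last paper expresses their value through a scalar control problem; see [11] for a survey and [13] for an equilibrium counterpart. Huang and Sellke proved optimality among Lipschitz algorithms for even mixtures on these two spaces [8], and for all mixtures on products of spheres [9]. For estimation, message passing is optimal among first-order methods with Lipschitz updates and a bounded number of steps [4, 12]. Query lower bounds for principal component analysis appear in [14]. These results use product structure or rotation invariance. To our knowledge, they leave open both the threshold on a general set and the joint range of energy and magnetization when the pattern is hidden.

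Our starting point is to expand the output in the orthonormal basis generated by the queries. Once its coefficients are fixed, its energy is nearly a linear function of a Brownian motion which the algorithm discovers progressively. There are only $e^{o(N)}$ choices of coefficients to consider.

The conditioning argument goes back to Bolthausen [2], and orthogonalization of queries is used in [1, 12, 14]. For Lipschitz algorithms we use Subag's uniform concentration [16], as in [9], and add a transport argument that makes it independent of the configuration space. The martingale of an algorithm along a Brownian revelation of the disorder also appears in work of Huang, Sellke and Sun on perceptron models.

### 1.2. Setting

Let $\mathbb S$ and $\mathbb B$ be the unit sphere and ball of $\mathbb R^N$. Fix real numbers $c_1,\dots,c_P$. Let $g=(g_j)_{j\le P}$, where $g_j\in(\mathbb R^N)^{\otimes j}$, have independent $\mathcal N(0,1/N)$ entries. Set
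$$H(\sigma)=\sum_jc_j\langle g_j,\sigma^{\otimes j}\rangle,\qquad \xi(r)=\sum_jc_j^2r^j,\qquad T=\xi'(1).$$
Thus $\mathbb E H(\sigma)H(\sigma')=\xi(\sigma\cdot\sigma')/N$. Constants $C$ depend only on the coefficients of the model.

By the usual net argument, the injective norms of the $g_j$ have bounded second moments, and are at most $C$ on an event $\Omega_0$ of probability at least $1-e^{-N}$. On $\Omega_0$, the function $H$ is bounded by $C$ and $C$-Lipschitz on $\mathbb B$.

**Definition 1.2.** A *first-order algorithm with $n$ queries* to tensors $Y_1,\dots,Y_P$ starts with $Y_1$ and an independent seed. It chooses $v_1,\dots,v_n\in\mathbb R^N$ in turn. After choosing $v_k$, it receives all vectors obtained by contracting $j-1$ slots of some $Y_j$ with vectors among $v_1,\dots,v_k$. Each query, and the output, is a Borel function of the information available at that time.

The answers determine the gradient of $\sum_jc_j\langle Y_j,\sigma^{\otimes j}\rangle$ on the whole span of the queries. So the definition includes gradient descent, discretized Langevin dynamics and message passing, with arbitrary projections or denoisers.

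*Known potential.* Here $Y_j=g_j$ and $T>0$. The goal is to maximize $H+U$ on $\mathbb S$, where $U:\mathbb S\to[-\infty,\infty)$ is upper semicontinuous and not identically $-\infty$. We identify a closed set $A$ with the potential equal to $0$ on $A$ and $-\infty$ elsewhere.

*Hidden Mattis interaction.* Let $\chi_1,\dots,\chi_N$ be independent copies of a variable $X\in[-1,1]$, independent of $g$. The data are
$$Y_j=g_j+\lambda_j\chi^{\otimes j},\qquad \chi=N^{-1/2}(\chi_i)_{i\le N}.$$
The algorithm also receives *side information of strength $\gamma\ge0$*, namely the variables $\sqrt\gamma\,\chi_i$ plus independent standard Gaussians. It outputs $\sigma=N^{-1/2}(\sigma_i)_{i\le N}$, with each $\sigma_i$ in a fixed nonempty compact set $\Sigma\subseteq[-1,1]$. Given a continuous $h:[-1,1]^2\to\mathbb R^d$, the magnetization is
$$m_N=\frac1N\sum_ih(\sigma_i,\chi_i).$$

### 1.3. Main results

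Consider any filtered probability space with a Brownian motion $B$ of covariance $tI_N/N$. A random point $\sigma\in\mathbb S$ is *admissible* if, for each $r\in[0,1]$, there is an $\mathcal F_{\xi'(r)}$-measurable vector $x$ with $|\sigma-x|^2\le1-r$ almost surely. Define
$$\mathsf V(U)=\sup_{\sigma\text{ admissible}}\mathbb E\big[\sigma\cdot B_T+U(\sigma)\big].\tag{1.1}$$

**Theorem 1.3 (Threshold for a known potential).** *There is $C$ such that the following hold for all $N$, all $U$ and all integers $K\ge2$.*

1. *If $N\ge CK^2\log K$, some algorithm using $K+1$ evaluations of $\nabla H$ outputs $\sigma$ with*
$$H(\sigma)+U(\sigma)\ge\mathsf V(U)-CK^{-1/2}$$
*with probability at least $1-Ce^{-N/2K}$.*
2. *If $1\le n\le N/(CK\log K)$, the output of every first-order algorithm with $n$ queries satisfies*
$$H(\sigma)+U(\sigma)\le\mathsf V(U)+CK^{-1/2}$$
*with probability at least $1-Ce^{-N/2K}$.*

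The same upper bound holds for algorithms that read all of the disorder but depend on it stably. We give $g$ the Euclidean norm.

**Theorem 1.4 (Lipschitz algorithms).** *For every $\varepsilon>0$ there is $\kappa>0$ such that, for all $N$, all $U$, all $L\ge1$ and every $L$-Lipschitz map $\mathcal A$ with values in $\mathbb B$,*
$$\mathbb P\Big(\exists\sigma\in\mathbb S:\ |\sigma-\mathcal A(g)|\le\kappa,\ H(\sigma)+U(\sigma)\ge\mathsf V(U)+\varepsilon\Big)\le\kappa^{-1}e^{-\kappa N/L^2}.$$

For hidden patterns, the clock $\xi'$ becomes a matrix. For a positive semidefinite $2\times2$ matrix $p$, set
$$Q(p)=\sum_jj\begin{pmatrix}c_j^2\,p_{11}^{j-1}&c_j\lambda_j\,p_{12}^{j-1}\\ c_j\lambda_j\,p_{12}^{j-1}&\lambda_j^2\,p_{22}^{j-1}\end{pmatrix}.$$
By the Schur product theorem, $Q$ is increasing for the semidefinite order. Write $e_2=(0,1)^\top$. A *channel of covariance $q$* for $X$ is a vector $Xqe_2+w$, where the noise $w\sim\mathcal N(0,q)$ is independent of $X$.

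**Definition 1.5.** A *scheme* consists of:

- matrices $0\le q_0\le\dots\le q_R$;
- channels $y_r=Xq_re_2+w_r$, where $(w_r)$ has independent increments and is independent of $X$;
- a $\Sigma$-valued Borel function $\tau$ of $(\omega,y_0,\dots,y_R)$, where $\omega$ is an independent seed.

Put
$$M_r=\mathbb E[(\tau,X)^\top\mid\omega,y_0,\dots,y_r],\qquad \pi_r=\mathbb EM_rM_r^\top,\qquad\pi_{-1}=0.$$
The scheme is *$\delta$-admissible* if $q_r\le Q(\pi_{r-1})+\delta I$ for every $r$. Its *outcome* is $(\mathbb E\,\tau w_R^{(1)},\ \mathbb Eh(\tau,X))$. Let $\mathcal K_\delta$ be the closure of the set of outcomes of $\delta$-admissible schemes, and let $\mathcal K=\bigcap_{\delta>0}\mathcal K_\delta$.

The set $\mathcal K\subseteq\mathbb R\times\mathbb R^d$ is nonempty and compact.

**Theorem 1.6 (Hidden Mattis interaction).** *Let $\varepsilon>0$.*

1. *For every $\zeta\in\mathcal K$ and $\gamma>0$, some first-order algorithm with a number of queries independent of $N$ satisfies $|(H(\sigma),m_N)-\zeta|\le\varepsilon$ with probability tending to one.*
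2. *There is $\kappa>0$ such that, for $N\ge1/\kappa$ and $\gamma\le\kappa$, every first-order algorithm with at most $\kappa N$ queries satisfies*
$$\mathbb P\big(\operatorname{dist}((H(\sigma),m_N),\mathcal K)>\varepsilon\big)\le e^{-\kappa N}.$$

*In this sense, for every continuous $G$, the threshold for $H(\sigma)+G(m_N)$ is $\max_{(e,m)\in\mathcal K}\{e+G(m)\}$.*

The algorithm in Theorem 1.6 uses only linear algebra on boundedly many vectors and fixed functions applied site by site. For Theorem 1.3 we make no claim about running time, since even maximizing $U$ can be hard. We do not treat covariances depending on a matrix overlap, or hidden patterns with dependent entries.

### 1.4. Concrete models within the general setting

A known Mattis pattern on the cube is covered by Theorems 1.3 and 1.4, after conditioning on the pattern and taking $U=G(m_N)$ on the cube. Theorem 1.1 is Theorem 1.3 with $\xi(r)=r^2$.

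In mismatched estimation with a Gaussian likelihood and a continuous penalty $\ell$, one maximizes
$$c_2\langle Y_2,\sigma^{\otimes2}\rangle-\tfrac12c_2^2|\sigma|^4-\frac1N\sum_i\ell(\sigma_i).$$
This is the setting of Theorem 1.6 with $h=(\tau^2,\tau X,\ell(\tau))$ and $G(m)=c_2\lambda_2m_2^2-\frac12c_2^2m_1^2-m_3$. The set $\mathcal K$ then gives the reachable likelihoods and the overlaps with the signal at which each can be reached.

For the estimation error alone, the answer is explicit. Put $\eta(r)=\sum_j\lambda_j^2r^j$ and $\Gamma(s)=\mathbb E\big[\mathbb E[X\mid\sqrt sX+Z]^2\big]$, with $Z$ standard Gaussian. Let $s_\delta$ be the smallest solution of $s=\delta+\eta'(\Gamma(s))$, and let $s_*=\lim_{\delta\downarrow0}s_\delta$.

**Corollary 1.7.** *Let $\Sigma=[-1,1]$. In the sense of Theorem 1.6, the least value of $|\sigma-\chi|^2$ reachable with $o(N)$ queries is $\mathbb EX^2-\Gamma(s_*)$.*

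This is the error given by the state evolution of Bayes approximate message passing with vanishing side information. For the spiked matrix model, it extends the optimality in [4, 12] from boundedly many Lipschitz steps to $o(N)$ arbitrary steps. In that model, $N$ queries reveal all the data.

Formula (1.1) can also be evaluated on sets with no product structure.

**Proposition 1.8 (Random codes).** *Suppose $c_1=0$ and $R>0$. If $A_N$ consists of $\lceil e^{RN}\rceil$ independent uniform points of $\mathbb S$, then, in probability,*
$$\mathsf V(A_N)\longrightarrow\int_0^{1-e^{-2R}}\sqrt{\xi''(r)}\,dr.$$

### 1.5. Organization of the paper

Section 2 describes the noise seen by a first-order algorithm. Section 3 proves an exponential bound for (1.1) and shows that Lipschitz algorithms give rise to Brownian strategies. Section 4 proves the main results.

## 2. Identification of the noise seen by a first-order algorithm

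This section covers both settings; for a known potential, take $\lambda_j=0$. The answers are multilinear in the queries, so we may assume that $v_1,\dots,v_n$ are orthonormal. After adding one query, we may also assume that the output lies in their span.

Let $\Pi_k$ be the projection on $\operatorname{span}(v_1,\dots,v_k)$, and put $b_k=\chi\cdot v_k$. For $a\in\mathbb R^n$ and a multi-index $I$, write $a_I$ for the product of the corresponding coordinates, and $\sigma_a=\sum_ka_kv_k$.

There are two kinds of variables of *level $k$*.

- Let $\mathcal I_k$ be the set of triples $\alpha=(j,s,I)$ with $s\le j$, $I\in\{1,\dots,k\}^{j-1}$ and $\max I=k$, where $\max\emptyset=0$. Let $g_\alpha\in\mathbb R^N$ be the contraction of $g_j$ with the vectors indexed by $I$, leaving slot $s$ free. Set
$$z_\alpha=\Pi_k^\perp g_\alpha+\Pi_k\tilde z_\alpha,\qquad y_\alpha=z_\alpha+\lambda_jb_I\chi.$$
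The $\tilde z_\alpha$ are auxiliary independent $\mathcal N(0,I_N/N)$ vectors. Queries after the $k$-th may depend on them.
- For $J\in\{1,\dots,k\}^j$ in which $k$ occurs at least twice, let $g_J$ be the corresponding entry of $g_j$ in the basis $(v_l)$. Set $y_J=g_J+\lambda_jb_J$.

**Proposition 2.1.** *The variables $z_\alpha\sim\mathcal N(0,I_N/N)$ and $g_J\sim\mathcal N(0,1/N)$ are independent, and independent of $\chi$, the seed and the side information. The query $v_{k+1}$ is a function of the seed, the side information, and the $y$'s and auxiliary vectors of level at most $k$.*

*Fix a deterministic $a$ with $|a|\le1$, and put*
$$Z_k(a)=\sum_{\alpha\in\mathcal I_k}c_ja_Iz_\alpha,\qquad p_k=a_1^2+\dots+a_k^2.$$
*Then $Z_0(a)+\dots+Z_k(a)$ has covariance $\xi'(p_k)I_N/N$, and for $u>0$,*
$$\mathbb P\Big(\Big|H(\sigma_a)-\sigma_a\cdot\sum_{k=0}^nZ_k(a)\Big|\ge u\Big)\le4e^{-Nu^2/C}.\tag{2.1}$$

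*Proof.* Condition on $\chi$ and on everything available when $v_k$ is chosen. Complete $v_1,\dots,v_k$ to an orthonormal basis. In this basis, the entries of $g$ already revealed are those with at most one index $\ge k$. By induction and rotation invariance, the other entries are conditionally independent $\mathcal N(0,1/N)$ variables.

The $k$-th answer reveals those among them with at most one index $>k$. The new entries with no such index are the $g_J$ of level $k$. Those with one such index are the coordinates of the vectors $\Pi_k^\perp g_\alpha$, $\alpha\in\mathcal I_k$, each occurring once. This continues the induction and proves independence. It also shows that the answers can be reconstructed from the $y$'s. The covariance is $\sum_jjc_j^2p_k^{j-1}I_N/N$.

Expand $H(\sigma_a)$ in the basis $(v_l)$, and separate the multi-indices according to whether their largest entry occurs once or several times. This gives
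$$H(\sigma_a)=\sum_{k=0}^nZ_k(a)\cdot(\sigma_a-\Pi_k\sigma_a)+\sum_Jc_ja_Jg_J.$$
The last sum is centered Gaussian with variance at most $\xi(1)/N$. The vector $\Pi_k\sigma_a$ is determined before level $k$ and has deterministic length at most one. Hence $\sum_kZ_k(a)\cdot\Pi_k\sigma_a$ is centered Gaussian with variance at most $T/N$. This proves (2.1). ∎

For a known potential, an algorithm can construct $Z_k(a)$ from gradients and its own randomness. Indeed, $Z_0(a)=\nabla H(0)$ and
$$\Pi_k^\perp Z_k(a)=\Pi_k^\perp\big(\nabla H(\Pi_k\sigma_a)-\nabla H(\Pi_{k-1}\sigma_a)\big).\tag{2.2}$$

## 3. Properties of the Brownian control problem

Fix $K\ge2$, and put $\delta=1/K$ and $t_k=\xi'(k\delta)$ for $0\le k\le K$. A sequence $x=(x_0,\dots,x_K)$ is *adapted* if $x_k$ is $\mathcal F_{t_k}$-measurable for each $k$.

**Lemma 3.1.** *Let $\mathcal T$ be a nonempty finite set of sequences, and let $f_x:\mathbb R^N\to\mathbb R$ be $1$-Lipschitz for each $x\in\mathcal T$. Let $\mathrm{val}$ be the supremum of $\mathbb Ef_x(B_T)$ over adapted $\mathcal T$-valued sequences. Every adapted $x$ satisfies*
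$$\mathbb P\big(x\in\mathcal T,\ f_x(B_T)\ge\mathrm{val}+\sqrt{2T\delta}\big)\le e^{-N\delta}.$$
*There is an optimal $x$ depending only on $B$, and it satisfies $\mathbb P(f_x(B_T)\le\mathrm{val}-\sqrt{2T\delta})\le e^{-N\delta}$.*

*Proof.* Put $t_{-1}=0$ and $V_K(x,\cdot)=f_x$. On prefixes of elements of $\mathcal T$, define
$$\bar V_k(x_{<k},z)=\max_{x_k}V_k(x_{\le k},z),\qquad V_{k-1}(x_{<k},z)=\mathbb E\bar V_k(x_{<k},z+B_{t_k}-B_{t_{k-1}}).$$
All these functions are $1$-Lipschitz in $z$. For adapted $x\in\mathcal T$,
$$f_x(B_T)-V_{-1}(0)\le\sum_{k=0}^K\big[\bar V_k(x_{<k},B_{t_k})-V_{k-1}(x_{<k},B_{t_{k-1}})\big],$$
with equality if each $x_k$ is a maximizer. By Gaussian concentration, the $k$-th term is conditionally centered and subgaussian with variance proxy $(t_k-t_{k-1})/N$. Thus $\mathrm{val}=V_{-1}(0)$, and both tail bounds follow.

If $x$ can leave $\mathcal T$, modify it at the first step where it ceases to be a prefix, using a fixed continuation of the preceding prefix. The modified sequence is adapted and equals $x$ on $\{x\in\mathcal T\}$. ∎

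Let $F$ be a finite $\delta/4$-net of $\mathbb B$. For $x\in F^{K+1}$, set
$$\begin{aligned}S(x)&=\{\sigma\in\mathbb S:\ U(\sigma)>-\infty,\ |\sigma-x_k|^2\le1-k\delta+2\delta\text{ for all }k\},\\ f_x(z)&=\max_{\sigma\in S(x)}\{\sigma\cdot z+U(\sigma)\}.\end{aligned}\tag{3.1}$$
Let $\mathcal T=\{x:S(x)\ne\emptyset\}$. Maximizers will always be chosen measurably.

**Proposition 3.2.** *The value of (3.1) satisfies $\mathsf V(U)\le\mathrm{val}\le\mathsf V(U)+C\sqrt\delta$. Moreover, for any adapted sequence $x$ in $\mathbb B$, the following holds with probability at least $1-e^{-N\delta}$: every $\sigma\in\mathbb S$ with*
$$|\sigma-x_k|^2\le1-k\delta+\delta\qquad(0\le k\le K)\tag{3.2}$$
*satisfies $\sigma\cdot B_T+U(\sigma)\le\mathsf V(U)+C\sqrt\delta$.*

*Proof.* Projecting $x_k$ on $\mathbb B$ does not increase $|\sigma-x_k|^2$, and rounding it to $F$ adds at most $\delta$. This gives $\mathsf V(U)\le\mathrm{val}$. By Lemma 3.1, it also reduces the last assertion to the upper bound on $\mathrm{val}$.

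Take an optimal $x$ and a maximizer $\sigma$ for $f_x(B_T)$. Put $\theta=3\delta\xi''(1)$, and consider $\tilde B_t=B_{t+\theta}-B_\theta$ with the filtration $(\mathcal F_{t+\theta})$. Given $r$, let $k=\lceil r/\delta\rceil+2$.

If $k\le K$, then $t_k\le\xi'(r)+\theta$ and $|\sigma-x_k|^2\le1-r$. If $k>K$, then $T\le\xi'(r)+\theta$, so $\sigma$ itself is known at the required time. Hence $\sigma$ is admissible for $\tilde B$. Finally, $\mathbb E\,\sigma\cdot\tilde B_T\ge\mathbb E\,\sigma\cdot B_T-\sqrt\theta$. ∎

**Proposition 3.3.** *For every $K$ there is $\rho>0$ with the following property. Let $\mathcal A$ be an $L$-Lipschitz map into $\mathbb B$, with $1\le L^2\le\rho^4N$. If $A\subseteq\mathbb S$ is closed and $\mathbb E\operatorname{dist}(\mathcal A(g),A)\le\rho$, then*
$$\mathbb EH(\mathcal A(g))\le\mathsf V(A)+C\sqrt\delta.$$

*Proof.* *The martingale of the algorithm.* Let $g(s)$ be a Brownian motion with $g(1)=g$, and let $M(s)=\mathbb E[\mathcal A(g)\mid g(s)]$. This is an $L$-Lipschitz function of $g(s)$, and $\mathbb E|M(s)|^2$ is continuous and nondecreasing. Choose $0=s_0<\dots<s_\ell=1$, with $\ell\le2K+1$, such that
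$$M_i=M(s_i),\qquad p_i=\mathbb E|M_i|^2,\qquad d_i=p_{i+1}-p_i\le\delta/2.$$
Let $H_i$ be the Hamiltonian built from $g(s_i)$. Put $\Delta_i=M_{i+1}-M_i$ and
$$X_i(m,x)=H_{i+1}(m+x)-H_{i+1}(m)-\nabla H_i(m)\cdot x.$$
The martingale property gives
$$\mathbb EH(\mathcal A(g))=\sum_{i<\ell}\mathbb EX_i(M_i,\Delta_i).\tag{3.3}$$
By the Gaussian Poincaré inequality, $|M_i|$ and $|M_l-M_i|$ are within $C\rho^2$, in $L^2$, of $\sqrt{p_i}$ and $\sqrt{p_l-p_i}$ for $l\ge i$. Also, conditionally on the past at time $s_i$, the second moment of $\Delta_i\cdot e$ is at most $\rho^4$ for every unit vector $e$.

*Rounding.* Round $M_i$ to a point $\hat M_i$ of a $\rho$-net of $\mathbb B$ with at most $(3/\rho)^N$ points. Let $m_i'$ be a nearest point to $\hat M_i$ with squared norm $p_i$, and set
$$D_i=\{x:\ x\perp m_i',\ |x|^2=d_i\}.$$
Let $\Delta_i'$ be a nearest point of $D_i$ to $\hat M_{i+1}-\hat M_i$ if the distance is at most $3\rho$, and let $\Delta_i'=0$ otherwise. The second case has probability at most $C\rho^2$. Therefore
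$$\mathbb E|m_i'-M_i|^2+\mathbb E|\Delta_i'-\Delta_i|^2\le C\rho^2,$$
and replacing $(M_i,\Delta_i)$ by $(m_i',\Delta_i')$ changes each term of (3.3) by at most $C\rho$. In both cases $|\Delta_i'\cdot e|\le|\Delta_i\cdot e|+5\rho$. Thus, almost surely,
$$\sup_{|e|=1}\mathbb E[(\Delta_i'\cdot e)^2\mid g(s),\,s\le s_i]\le C\rho^2.\tag{3.4}$$

*Comparison with a linear field.* Fix a history $\mathfrak h=(\hat M_0,\dots,\hat M_i)$ of positive probability. It determines $m_i'$ and $D_i$. Let $\nu_{\mathfrak h}$ be the conditional law of $\Delta_i'$, which has finite support in $D_i\cup\{0\}$.

Under the unconditioned law of the disorder, $X_i(m_i',\cdot)$ has covariance $\vartheta(x\cdot x')/N$ on this set, where
$$\vartheta(r)=s_{i+1}\big(\xi(p_i+r)-\xi(p_i)\big)-s_i\xi'(p_i)r.$$
This polynomial has nonnegative coefficients and vanishes at zero. Hence $\vartheta(d_i)-\vartheta(r)\le\vartheta'(d_i)(d_i-r)$ for $|r|\le d_i$. Moreover $\vartheta'(d_i)=q_{i+1}-q_i$, where $q_i=s_i\xi'(p_i)$.

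Let $Z_i$ be centered Gaussian with covariance $(q_{i+1}-q_i)I_N/N$. For any function $w_{\mathfrak h}$ on the support of $\nu_{\mathfrak h}$, the Sudakov–Fernique inequality gives
$$\mathbb E\max_x\{X_i(m_i',x)+w_{\mathfrak h}(x)\}\le\mathbb E\max_x\{Z_i\cdot x+w_{\mathfrak h}(x)\}.\tag{3.5}$$

To use this for the random history, write $\mathbb E'$ for expectation over $g'=g(s_{i+1})-g(s_i)$, and define
$$\Phi_{\mathfrak h}(g(s_i))=\sup_{x(\cdot)}\mathbb E'\big[X_i(m_i',x(g'))+w_{\mathfrak h}(x(g'))\big].$$
The supremum is over maps into the support of $\nu_{\mathfrak h}$ whose second moments obey the bound in (3.4). The mean of $\Phi_{\mathfrak h}$ is at most the left side of (3.5).

The part of $X_i(m_i',x)$ involving $g(s_i)$ has the form $\langle g(s_i),\varphi(x)\rangle$. With $r=x\cdot x'$,
$$\langle\varphi(x),\varphi(x')\rangle=\xi(p_i+r)-\xi(p_i)-\xi'(p_i)r\le Cr^2.$$
Every allowed map thus satisfies $|\mathbb E'\varphi(x(g'))|\le C\rho$, so $\Phi_{\mathfrak h}$ is $C\rho$-Lipschitz. There are at most $(3/\rho)^{N\ell}$ histories, and Gaussian concentration gives
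$$\mathbb E\max_{\mathfrak h}(\Phi_{\mathfrak h}-\mathbb E\Phi_{\mathfrak h})\le C\rho\sqrt{\ell\log(3/\rho)}=:\rho'.$$
By (3.4), the actual increment is an allowed map. Therefore
$$\mathbb EX_i(m_i',\Delta_i')\le\sum_{\mathfrak h}\mathbb P(\mathfrak h)\Big[\mathbb E\max_x\{Z_i\cdot x+w_{\mathfrak h}(x)\}-\int w_{\mathfrak h}\,d\nu_{\mathfrak h}\Big]+\rho'.$$
By Kantorovich duality, the infimum of the bracket over $w_{\mathfrak h}$ is the maximum of $\mathbb E\,Z_i\cdot x$ over couplings of $Z_i$ with $x\sim\nu_{\mathfrak h}$.

*Construction of a strategy.* On a new probability space, take $Z_i=B_{q_{i+1}}-B_{q_i}$. Given the history and $Z_i$, sample $\Delta_i'$ according to the optimal coupling. Then sample $\hat M_{i+1}$ from its original conditional law given the history and $\Delta_i'$.

The sequence $(\hat M_i)$ has its original law, and $\hat M_i$ is known at time $q_i\le\xi'(p_i)$. Given $\hat M_0,\dots,\hat M_{i+1}$, its future is independent of $Z_i$, and the conditional mean of $\hat M_\ell$ is within $2\rho$ of $\hat M_{i+1}$. Hence $\mathbb E\,Z_i\cdot\hat M_\ell=\mathbb E\,Z_i\cdot\Delta_i'+O(\rho)$.

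Let $\sigma$ be a nearest point of $A$ to $\hat M_\ell$. Summing over $i$ yields
$$\mathbb EH(\mathcal A(g))\le\mathbb E\,\sigma\cdot B_T+C\ell\rho'.$$
By Markov's inequality, outside an event of probability $C\ell\rho/\delta$ we have $|\sigma-\hat M_i|^2\le p_\ell-p_i+\delta/2$ for all $i$.

Set $x_k=\hat M_i$, where $i$ is the largest index with $p_i\le k\delta$, or $i=0$ if there is none. This sequence is adapted, and it satisfies (3.2) outside that event. For $\rho$ small enough in terms of $K$, Proposition 3.2 gives $\mathbb E\,\sigma\cdot B_T\le\mathsf V(A)+C\sqrt\delta$, the exceptional events being controlled by Cauchy–Schwarz. We also take $\rho$ small enough that $\ell\rho'\le\sqrt\delta$. ∎

## 4. Proofs of main results

*Proof of Theorem 1.3(2).* Put the algorithm in the form of Section 2, and still write $n$ for the number of queries. Fix $a$ in a $\delta/4$-net of the unit sphere of $\mathbb R^n$.

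Interpolate the sums $Z_0(a)+\dots+Z_l(a)$, placed at times $\xi'(p_l)$, by independent Brownian bridges. This produces a Brownian motion $B$. Put into $\mathcal F_0$ the seed, the variables $g_J$, and the Gaussian residuals of the $z_\alpha$ after regression on the $Z_l(a)$. These are independent of $B$, and $v_{l+1}$ is then $\mathcal F_{\xi'(p_l)}$-measurable.

Let $x_k=\Pi_l\sigma_a$, where $l$ is the first index with $p_l\ge k\delta$. This sequence is adapted, and $|\sigma_a-x_k|^2\le1-k\delta$. So every $\sigma\in\mathbb S$ within $\delta/4$ of $\sigma_a$ satisfies (3.2).

Combine Proposition 3.2 with (2.1), the Lipschitz bound on $\Omega_0$, and the bound $|B_T|\le C$. Outside an event of probability $Ce^{-N\delta}$, all such $\sigma$ satisfy $H(\sigma)+U(\sigma)\le\mathsf V(U)+C\sqrt\delta$. The output is one of these points for some $a$. A union bound over a net of size at most $(9K)^n$ finishes the proof. ∎

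*Proof of Theorem 1.3(1).* For each $x\in\mathcal T$, choose orthonormal vectors $v_1,\dots,v_{K+1}$ such that $v_{k+1}$ depends only on $x_0,\dots,x_k$ and $x_k\in\operatorname{span}(v_1,\dots,v_{k+1})$.

Take a $\delta$-net of the unit ball of $\mathbb R^{K+1}$ with at most $(3K)^{K+1}$ points. For $a$ in this net, restrict $S(x)$ in (3.1) to the points $\sigma$ with $|(\sigma\cdot v_k)_k-a|\le\delta$, and discard the empty sets. Let $\mathrm{val}(a)$ be the value of the restricted problem.

The original payoff $f_x$ is the maximum of the restricted payoffs. Apply the lower tail in Lemma 3.1 to the original problem, and the upper tail to each restricted one. Since $((3K)^{K+1}+1)e^{-N\delta}<1$, some $a$ satisfies
$$\mathrm{val}(a)\ge\mathrm{val}-2\sqrt{2T\delta}\ge\mathsf V(U)-C\sqrt\delta.$$
Fix this $a$. Any $\sigma\in S(x)$ has $|\Pi_k\sigma|^2\ge(k-3)\delta$, so $p_k\ge(k-5)\delta$. Thus $t_k\le\theta+\xi'(p_k)$, where $\theta=5\delta\xi''(1)$.

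The algorithm builds a Brownian motion $B$ as it runs. It samples $B$ on $[0,\theta]$ from its seed. After $k$ queries, it uses (2.2) to set
$$B_{\theta+\xi'(p_k)}=B_\theta+Z_0(a)+\dots+Z_k(a),$$
and fills in the path by a bridge. It now knows $B$ up to time $t_k$. So it can compute the optimal $x_k$ for the restricted problem, and hence $v_{k+1}$. After $K$ queries it knows $B_T$ and outputs the corresponding maximizer $\sigma$.

By Proposition 2.1 and Lemma 3.1,
$$\sigma\cdot B_T+U(\sigma)\ge\mathsf V(U)-C\sqrt\delta$$
with probability at least $1-e^{-N\delta}$. For the analysis, add the query $v_{K+1}$. We have $|\sigma-\sigma_a|\le\sqrt{2\delta}+\delta$. Also, $\sum_{k\le K+1}Z_k(a)$ differs from $B_T$ by two Brownian increments of duration at most $\theta$. Hence (2.1) gives $|H(\sigma)-\sigma\cdot B_T|\le C\sqrt\delta$ outside an event of probability $Ce^{-N\delta}$. ∎

*Proof of Theorem 1.4.* Choose $K$ such that the error in Proposition 3.3 is at most $\varepsilon/4$, and let $\rho$ be given by that proposition. By decreasing $\kappa$, we may assume that $L^2/N$ is as small as needed, since otherwise the bound exceeds one.

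Constant points are admissible, so $U\le\mathsf V(U)$. On $\Omega_0$, a point $\sigma$ as in the statement also has $U(\sigma)\ge\mathsf V(U)-C$. Cover this range by a grid of mesh $\varepsilon/4$, and put $A_u=\{U\ge u\}$. Since $\mathsf V(U)\ge u+\mathsf V(A_u)$, for small $\kappa$ some grid point $u$ satisfies
$$\operatorname{dist}(\mathcal A(g),A_u)\le\rho/2,\qquad H(\mathcal A(g))\ge\mathsf V(A_u)+\varepsilon/2.$$

If $\mathbb E\operatorname{dist}(\mathcal A(g),A_u)>\rho$, the first event has probability at most $e^{-\rho^2N/8L^2}$. Otherwise, by Proposition 3.3, the second requires $H(\mathcal A(g))$ to exceed its mean by $\varepsilon/4$. On $\Omega_0$ this variable is a bounded $CL$-Lipschitz function of $g$. It has a bounded Lipschitz extension whose mean differs from the original by $O(e^{-N/2})$. Gaussian concentration and a union bound over $u$ complete the proof. ∎

We now turn to hidden patterns. For deterministic $\bar a,\bar b\in\mathbb R^n$, put
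$$p_k=\sum_{l\le k}\binom{\bar a_l}{\bar b_l}\binom{\bar a_l}{\bar b_l}^{\!\top},\qquad \mathsf y_k=\sqrt N\sum_{\alpha\in\mathcal I_k}\binom{c_j\bar a_I}{\lambda_j\bar b_I}y_\alpha^\top.\tag{4.1}$$
Let $\bar{\mathbb P}$ be the law of the data when $b$ is replaced by $\bar b$ in the definitions of $y_\alpha$ and $y_J$. The queries and the output remain the same functions of the data.

Under $\bar{\mathbb P}$, column $i$ of $\mathsf y_0+\dots+\mathsf y_k$ is a channel for $\chi_i$ of covariance $Q(p_k)$. The noises are independent over sites and levels. The first row of the total noise is $\sqrt N\,W$, where
$$W=\sum_\alpha c_j\bar a_I\big(y_\alpha-\lambda_j\bar b_I\chi\big).$$

*Proof of Theorem 1.6(2).* Suppose the claim fails. Then, along a sequence $N\to\infty$, there are algorithms with $n=o(N)$ and $\gamma=o(1)$ for which $(H(\sigma),m_N)$ is at distance more than $\varepsilon$ from $\mathcal K$ with probability $e^{-o(N)}$.

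*Fixing the coefficients.* Put $a_k=\sigma\cdot v_k$. The unit ball of $\mathbb R^n$ has nets of mesh $o(1)$ and size $e^{o(N)}$, and $(H(\sigma),m_N)$ is bounded on $\Omega_0$. Moreover,
$$\Big|W-\sum_kZ_k(\bar a)\Big|\le C|b-\bar b|.$$
Apply the pigeonhole principle and then (2.1), with $u\to0$ slowly. Along a subsequence, we obtain deterministic $\bar a,\bar b$ in the unit ball and $\zeta\notin\mathcal K$ such that the event
$$E=\big\{a=\bar a+o(1),\quad b=\bar b+o(1),\quad(\sigma\cdot W,m_N)=\zeta+o(1)\big\}$$
has probability $e^{-o(N)}$. All the error bounds here are deterministic.

The mean of each $y$ of level $k$ is determined by $\chi$ and the earlier data. Hence $d\mathbb P/d\bar{\mathbb P}=\exp(\mathcal M-\frac12\langle\mathcal M\rangle)$, where $\mathcal M$ is a martingale with conditionally Gaussian increments and $\langle\mathcal M\rangle\le CN|b-\bar b|^2$. Since $\exp(2\mathcal M-2\langle\mathcal M\rangle)$ has mean one, Cauchy–Schwarz gives $\mathbb P(E)^2\le e^{o(N)}\bar{\mathbb P}(E)$. Thus $\mathbb P'=\bar{\mathbb P}(\cdot\mid E)$ has relative entropy $o(N)$ with respect to $\bar{\mathbb P}$.

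*Grouping the queries.* Fix $\delta>0$, and let $\delta'$ be a small multiple of $\delta$. Starting from $k_{-1}=0$, let $k_r$ be the first index after $k_{r-1}$ with $\operatorname{tr}(p_{k_r}-p_{k_{r-1}})>\delta'$. When there is none, put $k_r=n+1$ and $R=r$. Then $R\le2/\delta'$.

Let $y_r(i)$ be column $i$ of $\sum_{k<k_r}\mathsf y_k$, plus $\sqrt\gamma\,e_2$ times the side information at $i$. Under $\bar{\mathbb P}$, this is a channel of covariance
$$q_r=Q(p_{k_r-1})+\gamma e_2e_2^\top\le Q(p_{k_{r-1}})+\delta I,\tag{4.2}$$
where the inequality holds for large $N$.

Let $\mathcal H_r$ be generated by the seed, the side information and the data of levels below $k_r$. For $r<R$, the vectors
$$x_r(i)=\sqrt N\sum_{k\le k_r}(\bar a_k,\bar b_k)^\top v_k(i)$$
are $\mathcal H_r$-measurable. By orthonormality, on $E$ we have
$$\frac1N\sum_ix_r(i)x_r(i)^\top=p_{k_r},\qquad\frac1N\sum_ix_r(i)(\sigma_i,\chi_i)=p_{k_r}+o(1).\tag{4.3}$$
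Set $x_R(i)=\sigma_i$, which is $\mathcal H_R$-measurable.

*Reduction to one site.* Under $\bar{\mathbb P}$ and given $\mathcal H_r$, the variables $(\chi_i,y_{>r}(i))$ are independent over $i$. The conditional law of $\chi_i$ is the law of $X$ tilted by
$$\exp\big(Xy_r^{(2)}(i)-\tfrac12X^2(q_r)_{22}\big),$$
and the later increments are independent channels. Call the resulting kernel $\mathsf k_r(y_r(i),\cdot)$. It is weakly continuous in $y_r(i)$ and the matrices $q$.

The chain rule for relative entropy, and its superadditivity with respect to a product measure, give
$$\frac1N\sum_i\mathbb E'\,\mathrm{KL}\Big(\mathrm{Law}_{\mathbb P'}(\chi_i,y_{>r}(i)\mid\mathcal H_r)\,\Big\|\,\mathsf k_r(y_r(i),\cdot)\Big)=o(1).\tag{4.4}$$
The analogous bound holds for the unconditional laws of $(\chi_i,y_{\le R}(i))$.

Choose $i$ uniformly. Along a further subsequence, $R$ is constant, the matrices converge, and the law of $(\chi_i,y(i),x(i))$ under $\mathbb P'$ converges to that of some $(X,y,x)$. Tightness holds because second moments are bounded, by (4.3) for $x$ and by the entropy inequality for $y$. We keep the same names for the limiting matrices.

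By Pinsker's inequality, $(X,y)$ has the channel law of Definition 1.5. By (4.4), $x_{\le r}$ is conditionally independent of $(X,y_{>r})$ given $y_{\le r}$. Sampling the $x_r$ successively therefore realizes each of them as a function of $y_{\le r}$ and an independent seed. With $\tau=x_R$, we have a scheme. Its outcome is $\zeta$, by the definition of $E$ and uniform integrability.

For $r<R$, (4.3) and Fatou's lemma give $\mathbb E[x_r(\tau,X)]=p_{k_r}$ and $\mathbb Ex_rx_r^\top\le p_{k_r}$. Consequently
$$0\le\mathbb E(M_r-x_r)(M_r-x_r)^\top\le\pi_r-p_{k_r}.$$
By (4.2) and the monotonicity of $Q$, the scheme is $\delta$-admissible. So $\zeta\in\mathcal K_\delta$ for every $\delta>0$, a contradiction. ∎

*Proof of Theorem 1.6(1).* A channel $y$ of covariance $q=q'+q''$, with $q',q''\ge0$, can be split without knowing $X$. Let $q^+$ be the pseudoinverse of $q$, and take
$$y'=q'q^+y+\mathcal N(0,q'-q'q^+q'),\qquad y''=y-y'.$$
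These are channels of covariances $q'$ and $q''$, with independent noises.

Choose $\delta\le\min(\gamma,\varepsilon^2/9)$ and a $\delta$-admissible scheme with outcome within $\varepsilon/3$ of $\zeta$. Apply Gram–Schmidt in $L^2$ to the coordinates of $M_0,\dots,M_R$, discarding dependent ones. This gives bounded orthonormal variables $u_1,\dots,u_n$. Let $n_r$ be the number obtained from $M_0,\dots,M_r$, and set
$$(\bar a_k,\bar b_k)=\mathbb E[u_k(\tau,X)].$$
The projection of $(\tau,X)^\top$ on the span of $u_1,\dots,u_{n_r}$ is $M_r$. Hence $p_{n_r}=\pi_r$ and $\tau=\sum_k\bar a_ku_k$.

*The algorithm.* The answers determine $\Pi_k^\perp y_\alpha$ for $\alpha\in\mathcal I_k$. So the algorithm can form
$$\hat y_\alpha=\Pi_k^\perp y_\alpha+\Pi_k\tilde z_\alpha+\lambda_j\bar b_I\sum_{l\le k}\bar b_lv_l.$$
It uses these vectors in place of $y_\alpha$ in (4.1).

At each site it keeps a reserve channel. Initially, the reserve is the sum of the column of $\mathsf y_0$ and a channel of covariance $\delta I$, made from the side information and the seed. In round $r=0,\dots,R$, the algorithm does the following, with $q_{-1}=0$ and $n_{-1}=0$.

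1. From the reserve, of covariance $Q(\pi_{r-1})+\delta I-q_{r-1}$, it splits off a channel of covariance $q_r-q_{r-1}$. Admissibility makes this possible. The sum of the channels split off so far is $y_r(i)$.
2. For $n_{r-1}<k\le n_r$, it evaluates $u_k(\omega_i,y_{\le r}(i))$ at every site, with independent seeds $\omega_i$. It orthonormalizes this vector against the earlier queries and queries the result $v_k$.
3. It adds the new $\mathsf y_k$ to the reserve.

It outputs $\sigma_i=\tau(\omega_i,y_{\le R}(i))$.

*Analysis.* We have
$$\hat y_\alpha=z_\alpha+\lambda_j\bar b_I\chi+d_\alpha,\qquad|d_\alpha|\le C|b_{\le k}-\bar b_{\le k}|,$$
where $d_\alpha$ is determined by $\chi$ and the earlier data.

First consider the ideal experiment in which every $d_\alpha$ is zero. The sites are then independent copies of the scheme. Empirical inner products of the $u_k$ and $X$ are within $O_{\mathbb P}(N^{-1/2})$ of their means, so
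$$|b-\bar b|+|\sigma-\sigma_{\bar a}|=O_{\mathbb P}(N^{-1/2}).$$
The total noise of the $\mathsf y_k$, plus the noise of the initial $\delta I$ channel, equals $w_R$ plus the noise left in the reserve. The latter is independent of $\tau$. By the law of large numbers, $m_N$ converges to $\mathbb Eh(\tau,X)$. Likewise $\sigma\cdot W$, with $W$ formed from the $\hat y_\alpha$, converges to a number within $\sqrt\delta$ of $\mathbb E\,\tau w_R^{(1)}$.

The true experiment is contiguous to the ideal one, by induction on the level. Indeed, contiguity before level $k$ makes $\sqrt N|d_\alpha|$ tight for $\alpha\in\mathcal I_k$. Shifting a standard Gaussian vector by a vector of bounded length changes its law by a density with bounded second moment, which gives the next step.

The preceding limits therefore hold in the true experiment. In particular, $W-\sum_kZ_k(\bar a)\to0$ in probability. Equation (2.1) now gives $H(\sigma)-\sigma\cdot W\to0$ in probability, and the result follows. ∎

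*Proof of Corollary 1.7.* Apply Theorem 1.6 with all $c_j=0$ and $h=(\tau-X)^2$. In any scheme, $y_r^{(2)}$ is a sufficient statistic for $X$ given the observations up to round $r$. So $(\pi_r)_{22}=\Gamma((q_r)_{22})$.

Admissibility and induction give $(q_r)_{22}\le s_\delta$. Hence $\mathbb E(\tau-X)^2\ge\mathbb EX^2-\Gamma(s_\delta)$.

Conversely, take $q_r=u_re_2e_2^\top$, with $u_0=\delta+\eta'(0)$ and $u_r=\delta+\eta'(\Gamma(u_{r-1}))$, and let $\tau$ be the final posterior mean. Since $u_r\uparrow s_\delta$, these schemes approach the bound. Now let $\delta\downarrow0$. ∎

*Proof of Proposition 1.8.* Put $r_*=1-e^{-2R}$ and fix $K$. Write $t_k-t_{k-1}=\delta\beta_k^2$, so that $\beta_k>0$ is nondecreasing. Let $e_k$ be the direction of $B_{t_k}-B_{t_{k-1}}$. These directions are asymptotically orthonormal, and uniformly in $\sigma\in\mathbb S$,
$$\sigma\cdot B_T=\sum_{k=1}^K\sqrt\delta\,\beta_k\,\sigma\cdot e_k+o_{\mathbb P}(1).$$

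For the lower bound, let $\ell$ be the largest integer with $\ell\delta<r_*$. A uniform point has all coordinates $\sigma\cdot e_k$, $k\le\ell$, in a given neighborhood of $\sqrt\delta$ with probability at least $(1-\ell\delta)^{N/2}e^{-o(N)}$. So, with probability tending to one, some codeword has this property. It can be selected at time $t_\ell$.

For a small enough neighborhood, (3.2) holds with $x_k=\sqrt\delta\sum_{l\le k}e_l$, projected on $\mathbb B$, for $k\le\ell$, and $x_k=\sigma$ afterwards. Proposition 3.2 gives
$$\mathsf V(A_N)\ge\delta\sum_{k\le\ell}\beta_k-C\sqrt\delta$$
with probability tending to one.

For the upper bound, put $y=1-k\delta$ with $k<K$. With probability tending to one, every ball of squared radius $y$ contains at most $e^{o(N)}(1+e^{RN}y^{N/2})$ codewords. This follows from the binomial tail bound and a union bound over an $N^{-1}$-net of spherical caps. Fix such a code.

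Let $\sigma$ be admissible, with center $x_k$ at time $t_k$. The span of $e_{k+1},\dots,e_K$ is uniform and independent of $\mathcal F_{t_k}$, so the projection of $x_k$ on it is $o_{\mathbb P}(1)$. A fixed vector of squared length at most $y$ has squared projection at least $u$ with probability at most $e^{o(N)}(1-u/y)_+^{N/2}$. A union bound over the codewords in the ball gives
$$\sum_{l>k}(\sigma\cdot e_l)^2\le(r_*-k\delta)_++o_{\mathbb P}(1),$$
uniformly over admissible $\sigma$. Using $2\sqrt\delta\,\sigma\cdot e_k\le\delta+(\sigma\cdot e_k)^2$ and summing by parts, we obtain
$$\sigma\cdot B_T\le\delta\sum_{k\le\ell+1}\beta_k+o_{\mathbb P}(1).$$
Since $|B_T|$ is bounded in $L^2$, we may take expectations. Both Riemann sums converge to $\int_0^{r_*}\sqrt{\xi''}$ as $K\to\infty$. ∎

**Remark 4.1.** Lipschitz algorithms need not attain the bound in Theorem 1.4. With probability tending to one, the codewords above are at mutual distance at least some $d(R)>0$. Suppose an $o(\sqrt N)$-Lipschitz algorithm lands within $d(R)/3$ of the code with probability tending to one. Concentration of its distance to each subset of the code forces the nearest codeword to be a deterministic one, with probability tending to one. That codeword has energy $o_{\mathbb P}(1)$, while the first-order threshold is positive.

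## References

1. F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. Preprint, 2024.
2. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.
3. J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744.
4. M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
5. H.-B. Chen and V. Issa. Parisi formula and large deviations for mean-field spin glasses with Mattis interactions. arXiv:2603.12033.
6. A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.* 49, 2021.
7. A. Guionnet, J. Ko, F. Krzakala and L. Zdeborová. Estimating rank-one matrices with mismatched prior and noise: universality and large deviations. *Comm. Math. Phys.*, 2025.
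8. B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.* 78, 2025.
9. B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.
10. A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.
11. A. Montanari. Spin glass concepts in computer science, statistics, and learning. arXiv:2602.23326.
12. A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
13. J.-C. Mourrat. Un-inverting the Parisi formula. arXiv:2308.10715.
14. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
15. E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74, 2021.
16. E. Subag. Free energy landscapes in spherical spin glasses. *Duke Math. J.* 173, 2024.
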